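\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\smin}{\sigma_{\min}}

\title{On the convergence of global randomized block Kaczmarz algorithms
for matrix equations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global randomized block Kaczmarz algorithm of Niu and Zheng and its averaged
variants solve a consistent matrix equation $AXB=C$ with linear convergence in
mean square. In this paper we give a short, self-contained proof of their three
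convergence theorems, with the original constants. The proof for the block
algorithm rests on two factorizations: the error is a two-sided multiple of the
residual, and each block of the residual is a two-sided multiple of the
corresponding step. Submultiplicativity of the norm then gives the rate. No
Kronecker product, expected projector, or Courant--Fischer argument is needed.
One further calculation covers the averaged algorithm with both constant and
adaptive stepsizes. The ranks and the initial matrix are arbitrary, and the
blocks may overlap. We also identify the initial matrices for which the limit is
the minimum norm solution $A^\dag CB^\dag$, a condition omitted from the
original statements.
\end{abstract}

\noindent\textbf{Key words.} Matrix equations, Randomized block Kaczmarz,
Averaged projections, Mean square convergence

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F10, 65F45

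\section{Introduction}
This paper concerns the linear matrix equation
\begin{equation}\label{eq:main}
AXB=C,
\end{equation}
in which the nonzero matrices $A\in\R^{m\times p}$ and $B\in\R^{q\times n}$ and
the right-hand side $C\in\R^{m\times n}$ are given. The equation is taken to be
consistent, so that $X_*=A^\dag CB^\dag$ is its solution of least Frobenius
norm.

Niu and Zheng \cite{NZ} extended the randomized Kaczmarz method \cite{SV} to
\eqref{eq:main} in two ways: the global randomized block Kaczmarz (GRBK)
algorithm and the global randomized average block Kaczmarz (GRABK) algorithm.
Their main result is linear convergence in mean square, for GRBK
\cite[Theorem~2.1]{NZ} and for GRABK with two stepsize rules
\cite[Theorems~3.1 and~3.5]{NZ}. Their proofs compute the expectations of two
random matrices, factor them, and bound the resulting Kronecker product from
below. Bao et al.\ \cite{BGLLW} later placed GRBK in the sketch-and-project
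framework of Gower and Richt\'arik \cite{GR}, where the rate is read from the
spectrum of an expected Kronecker product of projectors. Other Kaczmarz methods
for \eqref{eq:main} are studied in \cite{XBL,WLQH}.

For a vector system $Ax=b$ there is a more direct argument, due to Needell and
Tropp \cite{NT}. Haddock, Jarman, and Yap \cite{HJY} extended it to
rank-deficient matrices and overlapping blocks, and Xie and Yang \cite{XY}
treated general sampling. In its rank-deficient form, the argument applies the
Pythagorean identity, bounds the pseudoinverse of a block from below on the range
of that block, averages the block residuals, shows by induction that the error
stays in the row space of $A$, and bounds $A$ from below on that space. It can be
transferred to \eqref{eq:main} through the rules for pseudoinverses and singular
values of Kronecker products. This is the shortest route to the GRBK theorem that
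we know from the literature, and it is the work closest to ours. For averaged
blocks, the closest work is that of Necoara \cite{Nec}, whose two stepsize rules
are the vector forms of those in \cite{NZ}.

We keep the Pythagorean identity and the summation of block residuals from
\cite{NT,HJY}. We replace both lower bounds on subspaces by exact factorizations,
which can be used directly on matrices. The notation and the elementary tools
come first.

\subsection{Notation}
Let $[m]=\{1,\dots,m\}$ and $\langle X,Y\rangle_F=\operatorname{tr}(X^TY)$. For a
matrix $M$, the symbols $\|M\|_F$, $\|M\|_2$, $M^\dag$, and $\smin(M)$ stand for
its Frobenius norm, spectral norm, pseudoinverse, and least \emph{nonzero}
singular value. We write $A_I$ for the rows of $A$ indexed by $I$, $B_J$ for the
columns of $B$ indexed by $J$, and $R_{I,J}$ for the $I\times J$ block of a
matrix $R$. In particular, $A_i$ is a row and $B_j$ is a column.

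Row blocks are drawn from a family $\cI$ of nonempty subsets of $[m]$ with
probabilities $\Pb(I)>0$. Column blocks are drawn from a family $\cJ$ of nonempty
subsets of $[n]$ with probabilities $\Pb(J)>0$. All draws are independent. Every
nonzero row of $A$ and every nonzero column of $B$ must belong to some block;
partitions and the family of all nonempty subsets both qualify. Expectation
conditional on the first $k$ iterations is denoted by $\Ex_k$.

For iterates $X_k$ with an arbitrary initial matrix $X_0$, put
\begin{equation}\label{eq:def}
X_\infty=X_*+X_0-A^\dag AX_0BB^\dag,\qquad
E_k=X_k-X_\infty,\qquad R_k=AX_kB-C.
\end{equation}
Since $AX_\infty B=C$, we have $R_k=AE_kB$. If $X_0=0$, then $X_\infty=X_*$.

\subsection{Two-sided products}
For matrices of compatible sizes,
\begin{equation}\label{eq:sub}
\|MZN\|_F\le\|M\|_2\,\|Z\|_F\,\|N\|_2,
\end{equation}
as one sees by applying $M$ column by column and $N$ row by row. Cyclicity of the
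trace gives
\begin{equation}\label{eq:adj}
\langle Z,\,M^TMZNN^T\rangle_F=\|MZN\|_F^2 .
\end{equation}
We also use the basic properties of the pseudoinverse: $M^\dag M$ and $MM^\dag$
are the orthogonal projectors onto the ranges of $M^T$ and $M$,
$M^\dag=M^T(MM^T)^\dag=(M^TM)^\dag M^T$, and $\|M^\dag\|_2=1/\smin(M)$ for
$M\ne0$.

\subsection{Contributions}
Let $G$ be the step that GRBK subtracts from $X_k$ when it draws $(I,J)$. Our
proof applies \eqref{eq:sub} to the two identities
\[
E_k=A^\dag R_kB^\dag,\qquad (R_k)_{I,J}=A_I\,G\,B_J,
\]
and sums over $(I,J)$. Only scalars are averaged, nothing is vectorized, and rank
deficiency needs no separate treatment. The same summation proves both GRABK
theorems, after a single expansion of a square.

The contribution is the shorter proof. The rates are those of \cite{NZ}, and the
two identities are elementary. The form of the limit $X_\infty$ is standard; see
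\cite[Theorem~1.4]{HJY} for vectors. No result from the cited papers is used in
the proofs.

\subsection{Outline}
Section~\ref{sec:grbk} treats GRBK and Section~\ref{sec:grabk} treats GRABK.
Section~\ref{sec:ex} contains examples on the rate and the hypotheses, and
Section~\ref{sec:con} concludes.

\section{The global randomized block Kaczmarz algorithm}\label{sec:grbk}
An iteration of GRBK enforces one randomly chosen block of the equations
\eqref{eq:main}, as shown in Algorithm~\ref{alg:grbk}.

\begin{algorithm}[H]
\caption{GRBK \cite{NZ}}\label{alg:grbk}
\begin{algorithmic}[1]
\Require $A$, $B$, $C$, and $X_0\in\R^{p\times q}$.
\For{$k=0,1,2,\dots$}
\State Draw $(I,J)\in\cI\times\cJ$ with probability $\Pb(I)\Pb(J)$.
\State Set $X_{k+1}=X_k-A_I^\dag(A_IX_kB_J-C_{I,J})B_J^\dag$.
\EndFor
\end{algorithmic}
\end{algorithm}

We state the summation as a lemma, because it will be used again for GRABK.

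\begin{lemma}\label{lem:sum}
Consider an iteration that sets $X_{k+1}=X_k-G_k(I,J)$ when it draws $(I,J)$,
where the matrices $G_k(I,J)$ are determined by the first $k$ iterations. Let
$c>0$. Suppose that every possible step $G=G_k(I,J)$ has the form $A_I^TYB_J^T$
and satisfies
\begin{equation}\label{eq:local}
c\,\|(R_k)_{I,J}\|_F^2\le
\Pb(I)\Pb(J)\bigl(\|E_k\|_F^2-\|E_k-G\|_F^2\bigr).
\end{equation}
Then $\Ex\|E_k\|_F^2\le(1-\rho)^k\|E_0\|_F^2$ for all $k$, where
$\rho=c\,\smin^2(A)\smin^2(B)$.
\end{lemma}

\begin{proof}
The form of the steps gives $A^\dag AGBB^\dag=G$, so $X_k-A^\dag AX_kBB^\dag$
does not depend on $k$. By \eqref{eq:def},
\[
E_k=A^\dag AX_kBB^\dag-X_*=A^\dag R_kB^\dag .
\]
Use in turn \eqref{eq:sub}, the fact that the blocks cover all nonzero entries of
$R_k=AE_kB$, and \eqref{eq:local}:
\begin{equation}\label{eq:chain}
\rho\|E_k\|_F^2\le c\,\|R_k\|_F^2
\le c\sum_{I\in\cI,\,J\in\cJ}\|(R_k)_{I,J}\|_F^2
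\le\|E_k\|_F^2-\Ex_k\|E_{k+1}\|_F^2 .
\end{equation}
If $E_0=0$, this gives $E_k=0$ for all $k$. Otherwise the case $k=0$ shows that
$\rho\le1$, and we take expectations and iterate.
\end{proof}

The first inequality in \eqref{eq:chain} corresponds to a lemma of Du, Ruan, and
Sun \cite{DRS}, quoted in \cite[Lemma~4.6]{BGLLW}. Here it is an instance of
\eqref{eq:sub}.

The rate in \cite{NZ} is expressed through the block diagonal matrices
\[
\Delta=\diag\Bigl(\bigl[\Pb(I)(A_IA_I^T)^\dag\bigr]^{1/2},\ I\in\cI\Bigr),\qquad
\Gamma=\diag\Bigl(\bigl[\Pb(J)(B_J^TB_J)^\dag\bigr]^{1/2},\ J\in\cJ\Bigr).
\]
The nonzero singular values of $\Delta$ are the numbers $\Pb(I)^{1/2}/\sigma$,
where $\sigma$ is a nonzero singular value of $A_I$, and likewise for $\Gamma$.
The two constants in the theorem are therefore
\begin{equation}\label{eq:Delta}
\smin^2(\Delta)=\min_{I\in\cI,\ A_I\ne0}\frac{\Pb(I)}{\|A_I\|_2^2},\qquad
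\smin^2(\Gamma)=\min_{J\in\cJ,\ B_J\ne0}\frac{\Pb(J)}{\|B_J\|_2^2}.
\end{equation}

\begin{theorem}\label{th:grbk}
For every $X_0$ and every $k\ge0$, the GRBK iterates satisfy
\begin{equation}\label{eq:grbk}
\Ex\|X_k-X_\infty\|_F^2\le
\bigl(1-\smin^2(\Delta)\smin^2(\Gamma)\smin^2(A)\smin^2(B)\bigr)^k
\|X_0-X_\infty\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
The step $G=A_I^\dag(R_k)_{I,J}B_J^\dag$ has the form $A_I^TYB_J^T$. It equals
$P_1E_kP_2$ with the orthogonal projectors $P_1=A_I^\dag A_I$ and
$P_2=B_JB_J^\dag$. Hence $\langle E_k,G\rangle_F=\|G\|_F^2$ by \eqref{eq:adj},
and so
\[
\|E_k\|_F^2-\|E_k-G\|_F^2=\|G\|_F^2 .
\]
Moreover, $(R_k)_{I,J}=A_IE_kB_J=A_IGB_J$. By \eqref{eq:sub} and
\eqref{eq:Delta}, the constant $c=\smin^2(\Delta)\smin^2(\Gamma)$ satisfies
\[
c\,\|(R_k)_{I,J}\|_F^2\le c\,\|A_I\|_2^2\|B_J\|_2^2\|G\|_F^2
\le\Pb(I)\Pb(J)\|G\|_F^2 .
\]
This is \eqref{eq:local}, and Lemma~\ref{lem:sum} applies.
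\end{proof}

\begin{remark}\label{re:start}
Theorem~2.1 of \cite{NZ} is \eqref{eq:grbk} with $X_*$ in place of $X_\infty$.
These two matrices agree exactly when
\begin{equation}\label{eq:start}
X_0=A^\dag AX_0BB^\dag .
\end{equation}
This holds for $X_0=0$, the choice in the experiments of \cite{NZ}. It holds for
every $X_0$ if $A$ has full column rank and $B$ has full row rank. Condition
\eqref{eq:start} is not stated in \cite{NZ}, but it is necessary. Indeed, the
factor in \eqref{eq:grbk} lies in $[0,1)$, so $X_k$ tends to $X_\infty$ in mean
square and cannot also tend to a different matrix. Thus Theorem~\ref{th:grbk}
gives the original estimate for every initial matrix for which that estimate is
true. The same comment applies to the two theorems of the next section.
\end{remark}

\begin{remark}\label{re:beta}
Suppose that $\cI$ and $\cJ$ are partitions, sampled with
$\Pb(I)=\|A_I\|_F^2/\|A\|_F^2$ and $\Pb(J)=\|B_J\|_F^2/\|B\|_F^2$. Put
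$\beta_A=\max_I\|A_I\|_2/\|A_I\|_F$ and $\beta_B=\max_J\|B_J\|_2/\|B_J\|_F$. By
\eqref{eq:Delta}, the factor in \eqref{eq:grbk} is $1-\rho_\beta$, where
\[
\rho_\beta=\frac{\smin^2(A)}{\beta_A^2\|A\|_F^2}\,
\frac{\smin^2(B)}{\beta_B^2\|B\|_F^2}.
\]
This is \cite[(2.9)]{NZ}. Blocks of size one have $\beta_A=\beta_B=1$, which
gives \cite[(2.12)]{NZ}.
\end{remark}

\section{The global randomized average block Kaczmarz algorithms}
\label{sec:grabk}
GRABK avoids pseudoinverses by combining the corrections for the individual
equations of a block; see Algorithm~\ref{alg:grabk}. Its formula requires the
rows of $A$ and the columns of $B$ to be nonzero, which we assume in this
section. The weights may depend on $k$ and on the blocks, subject to
\[
0<u_{\min}\le u_i\le u_{\max},\qquad 0<v_{\min}\le v_j\le v_{\max}.
\]
In \cite{NZ} they also sum to one over each block, but we shall not need this.

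\begin{algorithm}[H]
\caption{GRABK \cite{NZ}}\label{alg:grabk}
\begin{algorithmic}[1]
\Require $A$, $B$, $C$, $X_0\in\R^{p\times q}$, weights $u_i,v_j$, and a rule for
the stepsizes $\alpha_k$.
\For{$k=0,1,2,\dots$}
\State Draw $(I,J)\in\cI\times\cJ$ with probability $\Pb(I)\Pb(J)$.
\State Form $\displaystyle H=\sum_{i\in I,\,j\in J}u_iv_j\,
\frac{A_i^T(A_iX_kB_j-C_{ij})B_j^T}{\|A_i\|_2^2\|B_j\|_2^2}$.
\State Set $X_{k+1}=X_k-\alpha_kH$ (and $X_{k+1}=X_k$ if $H=0$).
\EndFor
\end{algorithmic}
\end{algorithm}

We recall the constants of \cite{NZ}. With $D_I=\diag(\|A_i\|_2^{-1},\,i\in I)$
and $D_J=\diag(\|B_j\|_2^{-1},\,j\in J)$, they are
\begin{gather*}
\gamma_A=\max_{I}\|D_IA_I\|_2,\qquad \gamma_B=\max_{J}\|B_JD_J\|_2,\\
D_A=\diag\bigl(\Pb(I)^{1/2}D_I,\ I\in\cI\bigr),\qquad
D_B=\diag\bigl(\Pb(J)^{1/2}D_J,\ J\in\cJ\bigr).
\end{gather*}
We abbreviate $d=\smin^2(D_A)\smin^2(D_B)$. Since $D_A$ and $D_B$ are diagonal,
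$d$ is the least value of $\Pb(I)\Pb(J)/(\|A_i\|_2^2\|B_j\|_2^2)$ over
$i\in I\in\cI$ and $j\in J\in\cJ$.

Absorb the weights into the blocks by setting
\[
M=\diag(\sqrt{u_i})\,D_IA_I,\qquad N=B_JD_J\diag(\sqrt{v_j}),\qquad Z=ME_kN .
\]
Then $Z_{ij}=\sqrt{u_iv_j}\,(R_k)_{ij}/(\|A_i\|_2\|B_j\|_2)$ and $H=M^TZN^T$.
For $H\neq0$, the quantity $L_k$ of \cite[(3.13)]{NZ} is $\|Z\|_F^2/\|H\|_F^2$,
and \eqref{eq:sub} gives
\begin{equation}\label{eq:L}
L_k=\frac{\|Z\|_F^2}{\|H\|_F^2}\ \ge\ \frac1{\|M\|_2^2\|N\|_2^2}\ \ge\
\ell_*:=\frac1{u_{\max}v_{\max}\gamma_A^2\gamma_B^2}.
\end{equation}
Both stepsize rules are covered by the usual calculation for a relaxed
projection; compare \cite{Nec,NRP}.

\begin{lemma}\label{lem:avg}
Let $\eta\in(0,2)$ and $\ell>0$. Suppose that $\alpha_k=\eta\ell_k$ with
$\ell\le\ell_k\le L_k$ whenever $H\ne0$. Then
\[
\Ex\|E_k\|_F^2\le
\bigl(1-\eta(2-\eta)\,\ell\,u_{\min}v_{\min}\,d\,\smin^2(A)\smin^2(B)\bigr)^k
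\|E_0\|_F^2 .
\]
\end{lemma}

\begin{proof}
The step $G=\alpha_kH$ has the form $A_I^TYB_J^T$, and
$\langle E_k,H\rangle_F=\|Z\|_F^2$ by \eqref{eq:adj}. If $H=0$, then $Z=0$ and
both sides of \eqref{eq:local} vanish. Otherwise
$\ell_k\|H\|_F^2\le\|Z\|_F^2$, so
\begin{equation}\label{eq:dec}
\|E_k\|_F^2-\|E_k-G\|_F^2
=2\eta\ell_k\|Z\|_F^2-\eta^2\ell_k^2\|H\|_F^2
\ge\eta(2-\eta)\,\ell\,\|Z\|_F^2 .
\end{equation}
Comparing entries gives
$\Pb(I)\Pb(J)\|Z\|_F^2\ge u_{\min}v_{\min}\,d\,\|(R_k)_{I,J}\|_F^2$. Hence
Lemma~\ref{lem:sum} applies with $c=\eta(2-\eta)\,\ell\,u_{\min}v_{\min}\,d$.
\end{proof}

\subsection{The averaged algorithm with constant stepsize}
The constant stepsize of \cite[Theorem~3.1]{NZ} is a multiple of
\[
\alpha_*=\frac{u_{\min}v_{\min}}{u_{\max}^2v_{\max}^2\gamma_A^2\gamma_B^2}
=\frac{u_{\min}v_{\min}}{u_{\max}v_{\max}}\,\ell_* .
\]

\begin{theorem}\label{th:const}
Let $\eta\in(0,2)$ and $\alpha_k=\eta\alpha_*$. For every $X_0$ and every
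$k\ge0$, the GRABK iterates satisfy
\[
\Ex\|X_k-X_\infty\|_F^2\le
\bigl(1-\eta(2-\eta)\,\phi\,d\,\smin^2(A)\smin^2(B)\bigr)^k
\|X_0-X_\infty\|_F^2,
\]
where $\phi=u_{\min}^2v_{\min}^2/(u_{\max}^2v_{\max}^2\gamma_A^2\gamma_B^2)$.
\end{theorem}

\begin{proof}
By \eqref{eq:L}, $\alpha_*\le\ell_*\le L_k$. Take $\ell=\ell_k=\alpha_*$ in
Lemma~\ref{lem:avg}, and note that $\alpha_*u_{\min}v_{\min}=\phi$.
\end{proof}

\subsection{The averaged algorithm with adaptive stepsize}
The rule of \cite[Theorem~3.5]{NZ} uses $L_k$ itself, which can be computed from
the sampled block.

\begin{theorem}\label{th:adapt}
Let $\eta\in(0,2)$ and $\alpha_k=\eta L_k$. For every $X_0$ and every $k\ge0$,
the GRABK iterates satisfy
\[
\Ex\|X_k-X_\infty\|_F^2\le
\bigl(1-\eta(2-\eta)\,\psi\,d\,\smin^2(A)\smin^2(B)\bigr)^k
\|X_0-X_\infty\|_F^2,
\]
where $\psi=u_{\min}v_{\min}/(u_{\max}v_{\max}\gamma_A^2\gamma_B^2)$.
\end{theorem}

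\begin{proof}
By \eqref{eq:L} we may take $\ell=\ell_*$ and $\ell_k=L_k$ in
Lemma~\ref{lem:avg}, and $\ell_*u_{\min}v_{\min}=\psi$.
\end{proof}

\begin{remark}
The choice $\ell=\ell_k=\ell_*$ is also allowed. Thus the constant stepsize
$\eta\ell_*$ already has the guarantee of Theorem~\ref{th:adapt}, in which
$\psi\ge\phi$.
\end{remark}

\begin{remark}
In the setting of Remark~\ref{re:beta}, take $u_i=\|A_i\|_2^2/\|A_I\|_F^2$ and
$v_j=\|B_j\|_2^2/\|B_J\|_F^2$. Then $M=A_I/\|A_I\|_F$ and $N=B_J/\|B_J\|_F$, so
\[
L_k\ge\ell:=\frac1{\beta_A^2\beta_B^2},\qquad
\Pb(I)\Pb(J)\|Z\|_F^2=\frac{\|(R_k)_{I,J}\|_F^2}{\|A\|_F^2\|B\|_F^2}.
\]
By \eqref{eq:dec} and Lemma~\ref{lem:sum}, each of the stepsizes $\eta\ell$ and
$\eta L_k$ gives the factor $1-\eta(2-\eta)\rho_\beta$. This proves the estimates
stated in \cite[Remarks~3.2 and~3.6]{NZ}.
\end{remark}

\section{Examples}\label{sec:ex}
Numerical experiments with these algorithms are reported in \cite{NZ}. The
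examples below are exact and can be checked by hand.

\subsection{A case of equality}
Let $A$ and $B$ be identity matrices, and sample uniformly from partitions into
$s$ row blocks and $t$ column blocks. A GRBK step sets one block of the error to
zero. A given block escapes $k$ steps with probability $(1-1/(st))^k$. Since
$\smin^2(\Delta)=1/s$ and $\smin^2(\Gamma)=1/t$, equality holds in
\eqref{eq:grbk} for all $k$ and all $X_0$.

\subsection{The initial matrix and the covering condition}
Let $B=1$, $C=0$, $X_0=(0,1)^T$, and $\cI=\cJ=\{\{1\}\}$. Take for $A$ either the
row $(1,0)$ or the $2\times2$ identity matrix. In both cases $X_*=0$ and the
factor in \eqref{eq:grbk} is zero, yet GRBK never leaves $X_0$. In the first case
\eqref{eq:start} fails, and in the second a nonzero row lies in no block. Neither
condition can therefore be dropped from the estimate for $X_k-X_*$.

\subsection{Unequal weights}
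Write $H=\sum u_iv_jT_{ij}$, where $T_{ij}$ is the fraction in
Algorithm~\ref{alg:grabk}. The proof of \cite[Theorem~3.1]{NZ} passes through the
inequality $\|H\|_F^2\le u_{\max}^2v_{\max}^2\|\sum T_{ij}\|_F^2$, which can fail
because of cancellation. For
\[
A=\begin{pmatrix}1&3\\1&-3\end{pmatrix},\quad B=(1,1),\quad
E_k=\begin{pmatrix}1\\0\end{pmatrix},\quad
u=(\tfrac34,\tfrac14),\quad v=(\tfrac12,\tfrac12),
\]
and $I=J=\{1,2\}$, we have $T_{ij}=A_i^T/10$. The left side is $13/400$ and the
right side is $9/400$. Keeping the weights inside $M$ and $N$ avoids this step,
and Theorem~\ref{th:const} shows that the rate stated in \cite{NZ} is correct.

\section{Conclusions}\label{sec:con}
The convergence theorems of Niu and Zheng follow, with their original constants,
from the chain of inequalities \eqref{eq:chain} and a deterministic estimate for
one step. Apart from basic properties of the pseudoinverse, the only tools are
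the trace identity \eqref{eq:adj} and the norm inequality \eqref{eq:sub}. The
argument applies to every initial matrix, and the limit is the minimum norm
solution precisely under condition \eqref{eq:start}.

\begin{thebibliography}{99}

\bibitem{BGLLW}
{\sc W.~Bao, Z.~Guo, W.~Li, Y.~Lv, and J.~Wang}, {\em A sketch-and-project method
for solving the matrix equation $AXB=C$}, arXiv:2306.03345, 2023.

\bibitem{DRS}
{\sc K.~Du, C.-C.~Ruan, and X.-H.~Sun}, {\em On the convergence of a randomized
block coordinate descent algorithm for a matrix least squares problem}, Appl.
Math. Lett., 124 (2022), 107689.

\bibitem{GR}
{\sc R.~M.~Gower and P.~Richt\'arik}, {\em Randomized iterative methods for
linear systems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~1660--1690.

\bibitem{HJY}
{\sc J.~Haddock, B.~Jarman, and C.~Yap}, {\em Paving the way for consensus:
Convergence of block gossip algorithms}, arXiv:2110.14609, 2021.

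\bibitem{Nec}
{\sc I.~Necoara}, {\em Faster randomized block Kaczmarz algorithms}, SIAM J.
Matrix Anal. Appl., 40 (2019), pp.~1425--1452.

\bibitem{NRP}
{\sc I.~Necoara, P.~Richt\'arik, and A.~Patrascu}, {\em Randomized projection
methods for convex feasibility problems: Conditioning and convergence rates},
arXiv:1801.04873, 2018.

\bibitem{NT}
{\sc D.~Needell and J.~A.~Tropp}, {\em Paved with good intentions: Analysis of a
randomized block Kaczmarz method}, Linear Algebra Appl., 441 (2014),
pp.~199--221.

\bibitem{NZ}
{\sc Y.-Q.~Niu and B.~Zheng}, {\em On global randomized block Kaczmarz algorithm
for solving large-scale matrix equations}, arXiv:2204.13920, 2022.

\bibitem{SV}
{\sc T.~Strohmer and R.~Vershynin}, {\em A randomized Kaczmarz algorithm with
exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp.~262--278.

\bibitem{WLQH}
{\sc W.~Wang, D.~Liu, G.~Qu, and M.~E.~Hochstenbach}, {\em Deterministic and
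randomized Kaczmarz methods for $AXB=C$ with applications to color image
restoration}, arXiv:2602.03239, 2026.

\bibitem{XY}
{\sc D.-Y.~Xie and X.~Yang}, {\em Randomized batch-sampling Kaczmarz methods for
solving linear systems}, arXiv:2511.09872, 2025.

\bibitem{XBL}
{\sc L.~Xing, W.~Bao, and W.~Li}, {\em Kaczmarz-type method for solving matrix
equation $AXB=C$}, arXiv:2305.16684, 2023.

\end{thebibliography}

\end{document}
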